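# The Complexity of Containment within Sequence Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence Datalog is Datalog with concatenation, over an infinite universe of atomic values. Its fragments, formed from arity, equations, intermediate predicates, negation, packing and recursion, have been classified by expressive power. For each of the 64 fragments, we determine the complexity of deciding whether one of its programs is contained in another.

On flat inputs, containment is undecidable as soon as negation or recursion is allowed. Without these two features, it is 2EXPSPACE-complete with intermediate predicates, EXPSPACE-complete with equations but no intermediate predicates, and $\Pi_2^p$-complete otherwise. The shape of the equations is not restricted. On inputs that may contain packed values, packing is a third source of undecidability.

It also follows that implication between existential positive formulas of word equations, over an infinite alphabet, is EXPSPACE-complete. The lower bounds need neither regular constraints nor length constraints. They rest on storing a computation in the borders of a single word.

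## 1 Introduction

Collections of sequences have been queried with Datalog since the work of Bonner and Mecca [5]. Wherever such queries are written, there is a need to compare them.

- In process mining, queries select event logs that violate some rule. A new rule is superfluous if the existing ones already catch all its violations.
- JSON documents can be modeled as sets of key sequences [19]. An optimizer may replace a transformation of such documents only by an equivalent one.

These are instances of the *containment problem*: does one program, on every input, return a subset of what another program returns?

Aamer, Hidders, Paredaens and Van den Bussche [1] isolated six features of Sequence Datalog and ordered the resulting fragments by expressive power. Our goal is an equally complete classification for containment.

For classical relations the answers are well known. Containment is NP-complete for conjunctive queries [9], coNEXPTIME-complete for positive nonrecursive Datalog [4], and undecidable with recursion [26]. For sequences over a finite alphabet of two or more letters, even the inclusion of one pattern language in another is undecidable [17].

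The universe of a database is infinite, however, and then pattern inclusion is decidable [15]. Hidders, Paredaens and Van den Bussche [19] extended that test to decide containment for positive nonrecursive J-Logic on flat inputs. Theirs is the closest earlier work. A test of this kind compares rules without equations, so it applies when equations can be eliminated first. In Sequence Datalog that is not always possible [1]. For example, the rule
$$S\leftarrow R(x),\ a\cdot x=x\cdot a$$
asks for a sequence of $a$'s, and no finite union of equation-free rules expresses it. It is contained in the union of $S\leftarrow R(y\cdot y)$ and $S\leftarrow R(y\cdot y\cdot a)$, but for an arithmetical reason.

With arbitrary equations, testing whether a single rule can ever fire already includes the satisfiability problem for word equations. That problem is decidable [22], and its complexity is known to lie between NP and PSPACE [24]. We show that containment, unlike satisfiability so far, can be located exactly. Our results are the following.

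1. Without negation, recursion and intermediate predicates, containment on flat inputs is in EXPSPACE, for arbitrary equations and in the presence of packing.
2. This bound is tight. A few equations force a word to have a chain of borders that spells a second word, which can be arbitrary. A union of rules can read the second word and can recognize that a given letter is *absent* from a stretch of it.
3. Without negation and recursion, equations and intermediate predicates are equally expressive [1]. For containment, intermediate predicates cost exactly one more exponential.
4. Packing does not affect the complexity on flat inputs. On arbitrary inputs, packing alone makes containment undecidable.

The classification is shown below. The first row that applies to a fragment gives its complexity.

| The fragment has | Flat inputs | Arbitrary inputs, no packing in programs | Arbitrary inputs, packing in programs |
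|---|---|---|---|
| negation or recursion | undecidable | undecidable | undecidable |
| intermediate predicates | 2EXPSPACE-complete | 2EXPSPACE-complete | undecidable |
| equations | EXPSPACE-complete | EXPSPACE-complete | undecidable |
| none of these | $\Pi_2^p$-complete | NP-complete | undecidable |

Sections 2 and 3 recall the language and define the problem. Section 4 proves the upper bounds for flat inputs and Section 5 the lower bounds. Section 6 combines them, and Section 7 treats arbitrary inputs. Section 8 discusses further related work.

## 2 Sequence databases and Sequence Datalog

We follow the definitions of [1].

### 2.1 Data model

Fix a countably infinite set $\mathbf{dom}$ of *atomic values*. A *path* is a finite sequence of values. A *value* is an atomic value or a *packed value* $\langle p\rangle$, where $p$ is a path. The empty path is $\epsilon$, and concatenation is written with a dot or by juxtaposition. An *instance* is a finite set of facts $R(p_1,\dots,p_m)$. A path, fact or instance is *flat* if it has no packed values.

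We also view paths as words. A *factor* is a contiguous subword. A *border* of $w$ is a word that is both a prefix and a suffix of $w$, where we include $\epsilon$ and $w$ itself.

### 2.2 Syntax and semantics

*Atomic variables* $@x$ range over $\mathbf{dom}$, and *path variables* range over paths. We write path variables as $t,u,\dots,z$, omitting their customary dollar sign. *Path expressions* are built from atomic values and variables by concatenation and packing.

The head of a rule is a predicate $R(e_1,\dots,e_m)$ with path expressions $e_i$. The body consists of predicates and equations $e=e'$, each possibly negated. A variable is *limited* if it occurs in a positive body predicate, or on one side of a positive equation whose other side has only limited variables. Rules must be *safe*, meaning that all their variables are limited.

Programs have stratified negation and the usual semantics. Relation names that occur in heads are IDB names, and the others are EDB names.

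## 3 Features, fragments, and containment

A program may use the following features:

- $\mathsf A$, a predicate of arity above one;
- $\mathsf E$, an equation;
- $\mathsf I$, intermediate predicates, that is, more than one IDB name;
- $\mathsf N$, negation;
- $\mathsf P$, packing;
- $\mathsf R$, recursion.

A *fragment* is a set of features. Its programs are those that use no other features.

As in [1], the input relations and the output relation $S$ have arity at most one, and only terminating programs are considered. The programs built in our reductions always terminate and give flat outputs on flat inputs.

**Definition 3.1.** We write $\mathbf P_1\sqsubseteq\mathbf P_2$ if, for every flat instance $I$, every flat $S$-fact of $\mathbf P_1(I)$ belongs to $\mathbf P_2(I)$. *Flat containment* for a fragment is the problem of deciding this for two given programs of the fragment. *General containment* is defined in the same way, with both occurrences of "flat" omitted.

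For programs that compute queries in the sense of [1], flat containment is just containment of these queries.

**Example 3.2.** On flat instances, $S\leftarrow R(x)$ is contained in the union of $S\leftarrow R(\epsilon)$ and $S\leftarrow R(@y\cdot z)$. The instance $\{R(\langle a\rangle)\}$ refutes general containment.

## 4 Upper bounds

In this section, programs use neither negation nor recursion.

### 4.1 Intermediate predicates and packing

We first reduce flat containment to an inclusion between languages.

Let $B$ be a finite set of *markers* outside $\mathbf{dom}$, and let $\Sigma=\mathbf{dom}\cup B$. A *pattern* is a word made of letters and variables. A *system* $\theta$ consists of an output pattern $U_0$, finitely many equations between patterns, and a set $B(x)\subseteq B$ for each path variable $x$.

A *solution* $\nu$ satisfies the equations, maps atomic variables into $\mathbf{dom}$, and maps each path variable $x$ into $(\mathbf{dom}\cup B(x))^*$. We put
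$$L(\theta)=\{\nu(U_0)\mid \nu\text{ is a solution of }\theta\}.$$
The *size* of $\theta$ is the number of its patterns plus their total length.

An intermediate predicate can be unfolded. We replace it by the body of a renamed rule for it, and equate its components with those of that rule's head. In this way a program becomes a set of safe rules
$$S(e_0)\leftarrow R_1(e_1),\dots,R_m(e_m),\ E \tag{1}$$
with EDB names $R_j$ and a set $E$ of equations. Nullary predicates are given the argument $\epsilon$. Each unfolded rule has at most exponential size, and without $\mathsf I$ no unfolding is needed.

A *flat match* of (1) is a tuple $(\nu(e_0),\dots,\nu(e_m))$ of flat paths, where $\nu$ satisfies $E$. We remove packing by the method of linear constant restrictions of Baader and Schulz [2]. Output patterns are chosen afterwards.

**Lemma 4.1.** From a rule (1) one can compute, in exponential time, a set of systems of linear size with variables $y_0,\dots,y_m$, where $B(y_j)=\emptyset$, such that the values of $(y_0,\dots,y_m)$ in their solutions are exactly the flat matches.

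*Proof.* Let $\langle f_1\rangle,\dots,\langle f_q\rangle$ be the packed subexpressions of the rule, and take markers $b_1,\dots,b_q$. There is one system for each map $\lambda$ from $\{1,\dots,q\}$ to itself. Let $e^\lambda$ be $e$ with each outermost $\langle f_j\rangle$ replaced by $b_{\lambda(j)}$. The equations of the system are
$$e^\lambda=e'^\lambda\ \text{ for } e=e' \text{ in } E,\qquad y_j=e_j^\lambda,\qquad w_{\lambda(j)}=f_j^\lambda .$$
Here $w_l$ is a new variable with $B(w_l)=\{b_1,\dots,b_{l-1}\}$. The path variables of the rule may contain all the $b_l$.

Let $\mu$ be a solution. Define a morphism $D$ that fixes atomic values by $D(b_l)=\langle D(\mu(w_l))\rangle$, using induction on $l$. If $w_l$ does not occur, put $D(b_l)=\epsilon$. For $\nu=D\circ\mu$, induction on subexpressions gives $\nu(e)=D(\mu(e^\lambda))$. So $\nu$ satisfies $E$, and $\nu(e_j)=\mu(y_j)$.

Conversely, let $\nu$ give a flat match. List the distinct values $\nu(\langle f_j\rangle)$ as $\langle p_1\rangle,\langle p_2\rangle,\dots$ by nondecreasing nesting depth, and let $\lambda(j)$ be the index of $\nu(\langle f_j\rangle)$. Let the morphism $G$ fix atomic values, send $\langle p_l\rangle$ to $b_l$, and erase all other packed values. Then $G\circ\nu$, extended by $w_l\mapsto G(p_l)$ and $y_j\mapsto\nu(e_j)$, is a solution. ∎

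Take the relation names and a symbol $\dagger$ as further markers. The *left systems* are those obtained from $\mathbf P_1$, with output pattern
$$S\,y_0\dagger R_1\,y_1\dagger\cdots R_m\,y_m\dagger .$$
The *right systems* are those obtained from $\mathbf P_2$, with output pattern $z$ and the additional equations
$$z=S\,y_0\dagger v_0,\qquad z=u_j\,R_j\,y_j\dagger v_j\quad(1\le j\le m).$$
The new variables $z,u_j,v_j$ may contain all markers. Let $L'$ be the union of the languages of the right systems.

An output of a left system lists an $S$-fact, followed by input facts from which $\mathbf P_1$ derives it. It lies in $L'$ exactly when $\mathbf P_2$ derives the same fact from these input facts. Since the programs are monotone, we obtain:

**Lemma 4.2.** $\mathbf P_1\sqsubseteq\mathbf P_2$ if and only if $L(\theta)\subseteq L'$ for every left system $\theta$.

Let $C$ consist of the markers and the atomic values in the programs. Fix a number $n$ that bounds $|C|$ and the size of every left and right system. It is polynomial in the size of the programs without $\mathsf I$, and exponential with $\mathsf I$. Up to renaming of variables there are $2^{n^{O(1)}}$ systems.

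### 4.2 Equations

We adapt recompression, due to Jeż [20], and the resulting description of all solutions of an equation by an automaton [12]. In those works the compression steps are chosen to suit the equation. For inclusion, one sequence of steps must suit all right systems at once. We therefore use a fixed, locally determined parsing, in the tradition of [23].

#### 4.2.1 Parsing

Order $\Sigma_0=\Sigma$ linearly. The alphabet $\Sigma_{i+1}$ has a letter $[u]$ for each nonempty nondecreasing word $u$ over $\Sigma_i$. To compare distinct $[u]$ and $[v]$, take the greatest letter whose numbers of occurrences in $u$ and $v$ differ. We put $[u]<[v]$ if it occurs more often in $u$. This is a linear order, and for letters $b>c$ it gives $[b]<[c]$.

A *gap* of a word is the place between two adjacent letters. It is a *descent* if the left letter is the greater one. Cutting $w$ at its descents gives its *pieces* $u_1,\dots,u_m$, and we put $\pi(w)=[u_1]\cdots[u_m]$. The morphism $\eta$ with $\eta([u])=u$ undoes $\pi$. The gaps of $w$ that *survive* in $\pi(w)$ are its descents.

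**Lemma 4.3.** Of any three consecutive gaps, at most two survive two applications of $\pi$. Moreover, $|\pi^2(w)|<|w|$ whenever $|w|\ge2$.

*Proof.* If the three gaps of a factor $abcd$ are descents, then $[b][c]$ is a factor of $\pi(w)$. Its gap is not a descent, since $[b]<[c]$. If $|\pi(w)|=|w|$, then $w$ is strictly decreasing, so $\pi(w)$ is increasing and $\pi^2(w)$ is one letter. ∎

Consider patterns over $\Sigma_i$ and path variables, with a valuation $\nu$ into $\Sigma_i^*$. A *round* defines a substitution $\tau$ and a new valuation $\nu'$ as follows.

- If $\nu(x)$ has at most two pieces, then $\tau(x)=\nu(x)$, and $x$ disappears.
- Otherwise $\tau(x)=p\,x\,s$, where $p$ and $s$ are the first and last pieces of $\nu(x)$. Then $\nu'(x)$ is $\pi(\nu(x))$ without its first and last letters.

A *stretch* of a pattern is a maximal nonempty factor without variables. The round replaces each pattern $U$ by the pattern $U'$ obtained by applying $\pi$ to every stretch of $\tau(U)$. The gaps after $p$ and before $s$ are descents. So, with $\eta$ fixing variables,
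$$\eta(U')=\tau(U)\qquad\text{and}\qquad \nu'(U')=\pi(\nu(U)). \tag{2}$$
In particular, satisfied equations remain satisfied.

**Lemma 4.4.** Start from a system of size at most $n$, with letters substituted for its atomic variables. After any number of rounds, the total length of the patterns is at most $22n$. This holds even if the valuation is changed between rounds.

*Proof.* At any time there are at most $n$ variable occurrences and at most $n$ stretches. Let $g_i$ be the number of gaps inside stretches after $i$ rounds.

Gaps inside a piece do not survive, so a round creates at most three gaps per variable occurrence. By the argument of Lemma 4.3, at most $(2g+2)/3$ of the $g$ gaps of a stretch survive two rounds. Hence
$$g_0\le n,\qquad g_1\le4n,\qquad g_{i+2}\le(2g_i+2n)/3+6n .$$
By induction $g_i\le20n$. The total length is $g_i$ plus the numbers of stretches and of variable occurrences. ∎

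#### 4.2.2 Shortest counterexamples

The next lemma is where we need $\mathbf{dom}$ to be infinite. Its use of factors that cross a cut goes back to Plandowski and Rytter [25]. Put $\kappa=46n(n+2)$.

**Lemma 4.5.** Let $\nu$ be a solution of a left system $\theta$ with $z=\nu(U_0)\notin L'$, and let $\sum_x|\nu(x)|$ be minimal among such solutions. Then every word $\pi^i(z)$ has at most $\kappa$ distinct letters.

*Proof.* Substitute the values of the atomic variables and perform $i$ rounds. This gives patterns $U^{(i)}$ and a valuation $\nu_i$. A *cut* is a place in one of the words $\nu_i(U^{(i)})$ where the image of a pattern symbol begins or ends. There are at most $23n$ cuts.

We claim that each factor $f$ of length $n+2$ of a word $\nu_i(x)$ has an occurrence with a cut strictly inside it. It then follows that every letter of $\pi^i(z)=\nu_i(U_0^{(i)})$ occurs within $n+2$ positions of some cut, which proves the lemma.

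Suppose the claim fails for $f$. Let $\rho$ replace occurrences of $f$ by a new symbol $\star$, greedily from left to right. No occurrence crosses a cut. So applying $\rho$ to $\nu_i(U^{(i)})$ is the same as applying it to the value of each variable separately.

Choose distinct atomic values $d_0,\dots,d_n$ that occur neither in $C$ nor in $\nu$. Let $\tilde\eta$ extend $\eta^i$ by $\star\mapsto d_0\cdots d_n$. For each variable $x$ that is still present, we have $\nu(x)=p_x\,\eta^i(\nu_i(x))\,s_x$, where $p_x$ and $s_x$ are the parts split off during the rounds. Define
$$\tilde\nu(x)=p_x\,\tilde\eta(\rho(\nu_i(x)))\,s_x ,$$
and let $\tilde\nu$ agree with $\nu$ on all other variables. By (2),
$$\tilde\nu(U)=\tilde\eta(\rho(\nu_i(U^{(i)})))$$
for every pattern $U$ of $\theta$. No marker has been added to any value, so $\tilde\nu$ is a solution of $\theta$. It is shorter than $\nu$, because $F=\eta^i(f)$ has at least $n+2$ letters.

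By minimality, $\tilde z=\tilde\nu(U_0)$ is the output of a solution $\mu$ of some right system. In particular $\tilde z\ne z$. Thus $F$ occurs in the value of a variable of $U_0$, and so $F$ has no markers.

The right system has at most $n$ atomic variables, so some $d_j$ is not the value of any of them under $\mu$. Choose a morphism $g$ with $g(d_0\cdots d_n)=F$ that sends each $d_l$ with $l\ne j$ to a single letter, and fixes all letters other than $d_0,\dots,d_n$. Then $g\circ\mu$ is a solution of the same right system. Its output is $g(\tilde z)=z$, a contradiction. ∎

Let $Z_0$ consist of $C$ and $\kappa$ further atomic values, and put $k=\kappa+n$. Permutations of $\mathbf{dom}$ that fix $C$ preserve minimal counterexamples. By the case $i=0$ of the lemma, we can therefore choose one whose output is a word over $Z_0$. The lemma then applies to that counterexample for all $i$.

#### 4.2.3 Codes and automata

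A *table* is a matrix $M$ of natural numbers with at most $k$ rows and $k$ columns. Its $j$th row stands for the word $M(j)=1^{M_{j1}}2^{M_{j2}}\cdots$.

Let $z$ be a nonempty word over $Z_0$. Suppose that sets $Z_i\subseteq\Sigma_i$ of size at most $k$ are given for $1\le i\le h$, with
$$\pi^i(z)\in Z_i^*,\qquad \eta(Z_i)\subseteq Z_{i-1}^*,\qquad |\pi^h(z)|=|Z_h|=1 .$$
Number each $Z_i$ in increasing order. Let row $j$ of $M_i$ describe the image under $\eta$ of the $j$th letter of $Z_i$. We call $M_1\cdots M_h$ a *code* of $z$.

A code determines its word. Appending zero or more copies of the table $(1)$ gives another code of the same word, which we call a *padding*. By Lemmas 4.3 and 4.5, if $L(\theta)\setminus L'$ is nonempty for a left system $\theta$, then it contains a word that has a code.

We use finite nondeterministic automata that read tables. Each transition specifies the dimensions of the table and a *guard*, which is an existential Presburger formula about its entries. An automaton is *small* if it can be constructed in time $2^{n^{O(1)}}$ and each guard has size $n^{O(1)}$.

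**Lemma 4.6.** There is a small automaton that accepts exactly the codes.

*Proof.* The states are pairs $(c,D)$ with $1\le c\le k$ and $D\subseteq\{1,\dots,c\}^2$. A state is initial if $c=|Z_0|$ and final if $c=1$. A $c'\times c$ table $M$ leads from $(c,D)$ to $(c',D')$ if the following hold.

1. The rows are nonzero, and $[M(1)]<\dots<[M(c')]$.
2. Every pair of adjacent letters in a word $M(j)$ lies in $D$.
3. For $(j,j')\in D'$, the last letter of $M(j)$ exceeds the first letter of $M(j')$, and this pair of letters lies in $D$.

These are quantifier-free conditions of polynomial size.

A code is accepted by taking for $D_i$ the adjacent pairs of $\pi^i(z)$. Conversely, consider an accepting run. By condition 1, the tables define correctly numbered sets $Z_i$. Let $z_h$ be the letter in $Z_h$, and put $z_{i-1}=\eta(z_i)$. By downward induction, all adjacent pairs of $z_i$ lie in $D_i$. Condition 3 then gives $\pi(z_{i-1})=z_i$, so the input is a code of $z_0$. ∎

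**Lemma 4.7.** For every left or right system $\theta$ there is a small automaton $\mathcal A_\theta$ with the following property. Given any code of a word $z$, we have $z\in L(\theta)$ if and only if $\mathcal A_\theta$ accepts some padding of that code.

*Proof.* Let $K=k+22n$. A state lists one pattern for each pattern of $\theta$, over the letters $1,\dots,K$ and the path variables, with total length at most $22n$. It also gives a set $A(x)\subseteq\{1,\dots,K\}$ for each path variable.

The initial states are obtained from $\theta$ by substituting atomic values from $Z_0$ for the atomic variables, and writing letters as their numbers in $Z_0$. In these states, $A(x)$ numbers the letters of $Z_0$ that lie in $\mathbf{dom}\cup B(x)$. A state is final if it has no variables, the two sides of each equation are identical, and the output pattern is the letter $1$.

A table $M$ leads from a state to a second, primed state if there are a morphism $\eta$ on $\{1,\dots,K\}^*$ and a substitution $\tau$ such that:

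1. $\eta(j)=M(j)$ for each row $j$ of $M$;
2. $\tau(x)\in A(x)^*\cup A(x)^*\,x\,A(x)^*$ and $\eta(A'(x))\subseteq A(x)^*$;
3. $\tau(U)=\eta(U')$ for corresponding patterns $U$ and $U'$;
4. each $\eta(j)$ and each $\tau(x)$ has at most $2K+1$ maximal runs of equal symbols.

We make a separate transition for each choice of the symbols in these runs. There are $2^{n^{O(1)}}$ choices. For a fixed choice, the conditions become linear equations between the entries of $M$ and the positive run lengths. The run lengths are quantified existentially. So the automaton is small.

Suppose it accepts a code of $z$. Starting from the final state and working backwards, define $\nu_i(x)$ as $\tau(x)$ with $x$ replaced by $\eta(\nu_{i+1}(x))$. By condition 3, $\nu_i(U)=\eta(\nu_{i+1}(U'))$, so the equations hold at each stage. By condition 1, the output at stage $i$ is $\pi^i(z)$, written in the numbering of $Z_i$. By condition 2, $\nu_i(x)\in A(x)^*$. At stage $0$ we obtain $z\in L(\theta)$.

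Conversely, let $z\in L(\theta)$ have a code with sets $Z_1,\dots,Z_h$. Put $Z_i=\{\pi^i(z)\}$ for $i>h$. Take a solution with output $z$. We may assume that it uses only letters of $Z_0$, by mapping all other atomic values to a fixed atomic value in $Z_0$.

Substitute the atomic variables and perform rounds, with one modification. At stage $i$, let $Y_i$ consist of $Z_i$ and the letters in the current patterns. Before the next round, erase all letters outside $Y_i$ from the values of the variables. This preserves the equations and the output $\pi^i(z)$. By Lemma 4.4, $|Y_i|\le K$.

Number $Y_i$ so as to extend the numbering of $Z_i$. Let $A(x)$ consist of the letters of $Y_i$ whose image under $\eta^i$ lies in $(\mathbf{dom}\cup B(x))^*$. The erasure ensures that $\eta(Y_{i+1})\subseteq Y_i^*$. A piece over $Y_i$ has at most $K$ runs. So by (2), each round is a transition, where $\eta$ sends unused numbers to $\epsilon$.

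The total length of the values of the patterns never increases, so it is eventually constant. From then on nothing is erased, and by Lemma 4.3 each of these values has length at most one. The next round removes all variables. Thus a final state is reached at some stage $i\ge h$. ∎

#### 4.2.4 Deciding inclusion

We use two facts about Presburger arithmetic. An existential formula can be converted in exponential time into an equivalent quantifier-free formula with congruences [18]. Satisfiability of such quantifier-free formulas is in NP, by the small-solution bound of [6].

**Theorem 4.8.** Flat containment is in EXPSPACE for $\{\mathsf A,\mathsf E,\mathsf P\}$, and in 2EXPSPACE for $\{\mathsf A,\mathsf E,\mathsf I,\mathsf P\}$.

*Proof.* By Lemma 4.2, it suffices to test $L(\theta)\not\subseteq L'$ in space $2^{n^{O(1)}}$ for each left system $\theta$. Let $\mathcal A$ be the product of $\mathcal A_\theta$ with the automaton of Lemma 4.6. Let $\mathcal A'$ be the disjoint union of the automata of the right systems. Both are small. By Lemmas 4.5–4.7, the inclusion fails exactly when $\mathcal A$ accepts a code of which no padding is accepted by $\mathcal A'$.

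We search for such a code nondeterministically. We store a state $q$ of $\mathcal A$ and a set $Q$ that includes all states reached so far by $\mathcal A'$. At the start, $q$ is initial and $Q$ is the set of initial states.

In each step we guess a transition from $q$ and a new set $Q'$. We check that some table enables this transition and enables no transition of $\mathcal A'$ from $Q$ to a state outside $Q'$. We accept when $q$ is final and no final state of $\mathcal A'$ can be reached from $Q$ by reading copies of $(1)$.

To perform a check, eliminate the quantifiers of each guard separately. What remains is a satisfiability test for a quantifier-free formula of size $2^{n^{O(1)}}$. The search therefore needs space $2^{n^{O(1)}}$, and Savitch's theorem makes it deterministic. ∎

### 4.3 Programs without equations

For completeness we include the equation-free case, whose decidability goes back to [19].

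**Proposition 4.9.** Flat containment for $\{\mathsf A,\mathsf P\}$ is in $\Pi_2^p$.

*Proof.* Rules with packing derive no flat facts from flat inputs, so they can be dropped. A counterexample is then a flat valuation of a rule of $\mathbf P_1$ such that $\mathbf P_2$ does not derive the resulting head from the resulting body.

If a variable has a value $F$ with more than $n+1$ letters, replace that value by $n+1$ distinct fresh atomic values. By the last paragraph of the proof of Lemma 4.5, we still have a counterexample. So we can guess a counterexample of polynomial size and verify it in coNP. ∎

## 5 Lower bounds

### 5.1 Equations

Lower bounds for containment are commonly proved by letting one program generate candidate computations and letting the other detect errors [7, 10]. The generation is normally done by recursion or a Kleene star. We do it with equations.

#### 5.1.1 Frames

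Let $\Delta$ be a finite set of at least two atomic values. A *frame* is a tuple $s=(v,(t_a)_{a\in\Delta})$ of paths such that, for every $a$,
$$t_a\,a\text{ is a prefix of }v\qquad\text{and}\qquad t_a\text{ is a suffix of }v.$$
The borders $t_a$ have distinct lengths, since they are followed by distinct letters. We write $v=x_at_a$ and $r_a=x_av$. Then $x_a$ is nonempty, and $r_a$ begins with $va$ and ends with $v$.

The frame is *final* if $2|t_a|<|v|$ for all $a$. Equivalently, for every $a$ we can write $v=t_a\,a\,y\,t_a$ for some $y$.

If the frame is not final, let $t_a$ be the longest of its borders $t_b$. Then $|x_a|\le|t_a|$, so $t_a=x_at'$ for some $t'$. The *successor* of $s$, reached by a step with *label* $a$, is given by
$$v'=t_a,\qquad t'_a=t',\qquad t'_b=t_b\quad(b\ne a).$$
This is a step of the Euclidean algorithm on several periods of a word, as in [8].

A frame $s'$ lies *under* $s$ if $v'$ is a border of $v$ and each $r'_a$ is a factor of $r_a$. This relation is reflexive and transitive.

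**Lemma 5.1.** The successor of a non-final frame $s$ is a frame under $s$.

*Proof.* Let $a$ be the label. For $b\ne a$ we have $|t_b|<|t_a|$, so $t_bb$ is a prefix and $t_b$ is a suffix of $v'=t_a$. Also, $x_at'a=t_aa$ is a prefix of $v=x_av'$. So $t'a$ is a prefix of $v'$, and $t'$ is a suffix of $v'$ by definition.

Finally, $r'_a=v$ is a factor of $r_a$. For $b\ne a$, the word $r'_b=x'_bv'$ is a factor of $r_b=x_ax'_bv$. ∎

Taking successors produces the *chain* $s=s_0,s_1,\dots,s_N$, which ends in a final frame. Its words $v_0,v_1,\dots,v_N$ get strictly shorter. The sequence of labels is the *trace* of $s$. The component $t_a$ gets strictly shorter at a step labeled $a$, and is unchanged at all other steps. Hence a single equation expresses that $a$ does not occur between two points of the trace.

The next lemma shows that traces are essentially arbitrary, and that the chain can be singled out by the relation "under". The words in its proof are the palindromic prefixes of standard episturmian words [13]. Fact (b) in the proof is the known description of their return words [21]. We prove all that we need.

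**Lemma 5.2.** Let $e\in\Delta^*$ have no two equal adjacent letters. There is a frame $s$ over $\Delta$ with trace $e$ such that:

1. every frame under $s$ belongs to the chain of $s$;
2. $|v_i|>2|v_{i+2}|$ along the chain.

*Proof.* Let $m=|\Delta|$. Let $c_1\cdots c_M$ be an enumeration of $\Delta$ followed by the reversal of $e$, with the enumeration chosen so that adjacent letters always differ.

For $c\in\Delta$, let $\psi_c$ be the injective morphism with $\psi_c(c)=c$ and $\psi_c(b)=cb$ for $b\ne c$. Put $\Psi_c(u)=\psi_c(u)\,c$, and
$$\mu_i=\psi_{c_1}\circ\dots\circ\psi_{c_i},\qquad \Phi_i=\Psi_{c_1}\circ\dots\circ\Psi_{c_i},\qquad p_i=\Phi_i(\epsilon).$$
By induction, $\Phi_i(u)=\mu_i(u)\,p_i$. For $c=c_{i+1}$ and $b\ne c$ we have
$$p_{i+1}=\Phi_i(c)=\mu_i(c)\,p_i,\qquad \mu_{i+1}(c)=\mu_i(c),\qquad \mu_{i+1}(b)=\mu_i(c)\,\mu_i(b). \tag{3}$$
We establish four facts.

(a) *If $ub$ is a prefix of $W$, with $b$ a letter, then $\Phi_i(u)b$ is a prefix of $\Phi_i(W)$.* This is immediate for a single $\Psi_c$, and it is preserved by composition.

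(b) *Every occurrence of $\Phi_i(u)$ in $\Phi_i(W)$ is preceded by exactly $\mu_i(W')$, for some $W'$ such that $W'u$ is a prefix of $W$.* Again it suffices to consider a single $\Psi_c$. In $\Psi_c(W)$, the letter $c$ occurs exactly at the beginnings of the blocks $\psi_c(b)$ and at the very end. The word $\Psi_c(u)$ begins and ends with $c$, so each of its occurrences is aligned with the blocks. Now use the injectivity of $\psi_c$.

In particular, a factor of $\Phi_i(W)$ that begins and ends with $p_i$ equals $\Phi_i(u)$ for a factor $u$ of $W$.

(c) *The borders of $p_M$ are $p_0,\dots,p_M$, and the prefix $p_i$ is followed by $c_{i+1}$ for $i<M$.* By (a) and (3), these words are borders and are followed by the stated letters. A border of length strictly between $|p_i|$ and $|p_{i+1}|$ would be a prefix of $p_{i+1}$ that ends with $p_i$. This would give a third occurrence of $p_i$ in $p_{i+1}=\Phi_i(c_{i+1})$, contrary to (b).

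(d) *If $a\ne b$, then $|\mu_i(a)|+|\mu_i(b)|>|p_i|$.* This holds for $i=0$. By (3), the left side grows at least as much as the right side at each step.

For $m\le i\le M$, let $f_i$ be the frame with word $p_i$ and with $t_a=p_{j-1}$, where $j\le i$ is the last index such that $c_j=a$. By (3), its words $x_a$ are the $\mu_i(a)$, so $r_a=\Phi_i(a)$. Also by (3), for $i>m$ the frame $f_i$ is not final, and has successor $f_{i-1}$ with label $c_i$. We take $s=f_M$.

Let $s'$ be any frame under $s$. By (c), $v'=p_i$ for some $i$. Every letter of $\Delta$ follows some proper border of $v'$, so $i\ge m$.

Fix $a\in\Delta$. The word $r'_a$ is a factor of $\Phi_M(a)=\Phi_i(W)$, where
$$W=\Psi_{c_{i+1}}\circ\dots\circ\Psi_{c_M}(a).$$
It begins with $p_ia$ and ends with $p_i$. By (a) and (b), $x'_a=\mu_i(u)$ for a factor $u$ of $W$ that begins with $a$. Moreover $|\mu_i(u)|\le|p_i|$, since $x'_a$ is a prefix of $v'$.

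By (d), $u$ cannot begin with $ab$ for $b\ne a$. Suppose it begins with $aa$. In a word $\Psi_c(\cdot)$, every letter other than $c$ is followed by $c$. So $i<M$ and $c_{i+1}=a$, and hence $c_i\ne a$. By (3), $|\mu_i(a)|>|\mu_i(c_i)|$. Then (d) gives $|\mu_i(aa)|>|p_i|$, a contradiction.

Thus $u=a$ for every $a$, and $s'=f_i$. It follows that $f_m$ is final, since a successor would be a frame under $s$ with a word shorter than $p_m$. So the chain of $s$ is $f_M,\dots,f_m$, its trace is $e$, and property 1 holds. For property 2, use (3) and (d):
$$|p_{i+2}|\ge|p_i|+|\mu_i(c_{i+1})|+|\mu_i(c_{i+2})|>2|p_i|. \qquad ∎$$

**Example 5.3.** For $\Delta=\{a,b\}$, the frame with $v=abaaba$, $t_a=aba$ and $t_b=a$ has trace $a$. Its successor is the final frame with $v=aba$, $t_a=\epsilon$ and $t_b=a$.

#### 5.1.2 Reading a trace

Let $\Gamma$ be a finite alphabet with a distinguished letter $\#$. We view $w\in\Gamma^*$ as a classical database on the positions $0,\dots,|w|$, with the following facts:

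- $\mathit{First}(0)$ and $\mathit{Last}(|w|)$;
- $\mathit{Next}(i-1,w[i],i)$ for $1\le i\le|w|$;
- $\mathit{Same}(i,j)$ whenever no $\#$ lies between positions $i$ and $j$.

A *word program* is a Boolean, positive, nonrecursive classical Datalog program over these relations. Each of its variables stands either for a position or for a letter, and letters may be used as constants.

**Lemma 5.4.** From $\Gamma$ and a word program $\mathbf Q$ one can compute, in polynomial time, programs $\mathbf P_1,\mathbf P_2$ in $\{\mathsf A,\mathsf E,\mathsf I\}$ such that $\mathbf P_1\sqsubseteq\mathbf P_2$ if and only if $\mathbf Q$ accepts every word. The same equivalence holds for general containment. The programs have no atomic variables, and they belong to $\{\mathsf E\}$ if $\mathbf Q$ has no intermediate predicates.

*Proof.* Let $\Delta=\Gamma\times\{0,1\}$, and write $\bar a$ for the first component of $a\in\Delta$. Regard the elements of $\Gamma$ and $\Delta$, and a symbol $\diamond$, as distinct atomic values. Each underscore below stands for a fresh path variable.

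The program $\mathbf P_1$ has one rule, with head $S$. Its body contains $R(v)$ and, for every $a\in\Delta$,
$$v=t_a\cdot a\cdot\_\,,\qquad v=x_a\cdot t_a,\qquad R_a(x_a\cdot v),\qquad L(a\cdot\diamond\cdot\bar a).$$
Let $\mathit{Under}(v,\vec t\,)$ abbreviate the conjunction of $R(v\cdot\_)$, $R(\_\cdot v)$ and, for every $a\in\Delta$,
$$v=t_a\cdot a\cdot\_\,,\qquad v=x_a\cdot t_a,\qquad R_a(\_\cdot x_a\cdot v\cdot\_).$$
We obtain $\mathbf P_2$ from $\mathbf Q$ by turning all variables into path variables and making the following replacements. Auxiliary variables are fresh at each use.

| Predicate | Replacement |
|---|---|
| $\mathit{First}(v)$ | $R(v)$ |
| $\mathit{Last}(v)$ | $\mathit{Under}(v,\vec t\,)$, and $v=t_a\cdot a\cdot\_\cdot t_a$ for all $a$ |
| $\mathit{Next}(v,z,v')$ | $\mathit{Under}(v,\vec t\,)$, $\mathit{Under}(v',\vec t\,')$, $v=x\cdot v'$, $v'=x\cdot\_$, $v=v'\cdot y\cdot\_$, $L(y\cdot\diamond\cdot z)$ |
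| $\mathit{Same}(v,v')$ | $\mathit{Under}(v,\vec t\,)$, $\mathit{Under}(v',\vec t\,')$, and $t_a=t'_a$ for both $a$ with $\bar a=\#$ |

All resulting rules are safe.

Suppose $\mathbf Q$ accepts every word, and $\mathbf P_1$ fires on some instance, flat or not. The firing gives a frame. Let $w$ be the projection of its trace to $\Gamma$. By Lemma 5.1, the map $i\mapsto v_i$ sends every fact about $w$ to a tuple that satisfies the corresponding replacement. Since $\mathbf Q$ is positive and accepts $w$, the program $\mathbf P_2$ fires.

Now suppose $\mathbf Q$ rejects $w$. Lift $w$ to $\Delta$ using alternating second components, and take the frame $s$ of Lemma 5.2. Let $I$ consist of exactly the facts that the body of $\mathbf P_1$ requires for $s$. This instance is flat, and $\mathbf P_1$ fires on it.

On $I$, the formula $\mathit{Under}$ holds exactly for the frames in the chain of $s$. So the replacements for $\mathit{First}$, $\mathit{Last}$ and $\mathit{Same}$ define exactly the intended relations. If the replacement for $\mathit{Next}(v_i,z,v_j)$ holds, then $|v_j|<|v_i|\le2|v_j|$. Property 2 gives $j=i+1$. Then $y$ is the label of that step, and $z=w[j]$. Hence $\mathbf P_2$ behaves on $I$ as $\mathbf Q$ does on $w$, and does not fire. ∎

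#### 5.1.3 Tilings

A tiling instance consists of a finite set $T$ of tiles, relations $H,V\subseteq T^2$, tiles $\tau_0$ and $\tau_f$, and a number $n\ge1$ in unary. The question is whether some rectangle of width $2^\ell$ can be tiled with $\tau_0$ at the top left and $\tau_f$ at the bottom right, so that horizontal neighbors are in $H$ and vertical neighbors are in $V$. By the standard simulation of Turing machines [14], this problem is EXPSPACE-complete for $\ell=n$, and 2EXPSPACE-complete for $\ell=2^n$.

**Lemma 5.5.** In both cases one can compute, in polynomial time, a word program that accepts every word if and only if there is no tiling. For $\ell=n$ it has no intermediate predicates.

*Proof.* Let $\Gamma=T\cup\{0,1,\#,\circ\}$. Write a cell as its $\ell$-bit column number, least significant bit first, followed by a separator and then its tile. The separator is $\#$ in column $0$ and $\circ$ in all other columns. Write a tiling as $\tau_0$ followed by all its cells, row by row.

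With $p=\ell+2$, a word $w$ encodes a tiling exactly when it satisfies the following conditions.

1. It begins with $\tau_0\,0^\ell\,\#\,\tau_0$ and ends with $1^\ell\circ\tau_f$.
2. Whenever $\alpha,\beta,\alpha',\beta'$ are the letters $w[i],w[i+1],w[i+p],w[i+p+1]$:
   - if $\beta$ is a bit, then so is $\beta'$, and $\beta'\ne\beta$ exactly when $\alpha$ is a tile or $(\alpha,\alpha')=(1,0)$;
   - if $\beta$ is a separator, then $\beta'$ is $\#$ when $(\alpha,\alpha')=(1,0)$, and $\circ$ otherwise;
   - if $\beta$ is a tile, then so is $\beta'$, and $\alpha'=\circ$ implies $(\beta,\beta')\in H$.
3. If two cells have the same column number and exactly one $\#$ lies between their tiles, then these tiles, in order, are in $V$.

Indeed, conditions 1 and 2 enforce the format, the counting modulo $2^\ell$ and the horizontal constraints. Condition 3 then enforces the vertical constraints.

The word program accepts when some condition fails. It uses two kinds of auxiliary predicates. The first kind says that the distance from one position to another lies in a given interval within $[0,\ell+3]$. The second says that two pairs of positions enclose equal factors of length $\ell$.

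Condition 1 fails when $\mathit{Last}$ is too close to $\mathit{First}$, or when a wrong letter occurs in one of seven intervals measured from the two ends. For condition 2 we use one rule for each forbidden quadruple of letters. For condition 3 we use one rule for each pair of tiles outside $V$. There, "exactly one $\#$ from $i$ to $j$" is expressed by
$$\mathit{Same}(i,i'),\ \mathit{Next}(i',\#,j'),\ \mathit{Same}(j',j).$$
Each rule uses a constant number of auxiliary predicates.

For $\ell=n$, an auxiliary predicate is a union of polynomially many conjunctions of polynomial size. So it can be written out. For $\ell=2^n$, define "distance exactly $2^j$", "distance at most $2^j$" and "equal factors of length $2^j$" for $j\le n$, each by composing its predecessor with itself. The required intervals are obtained by composing these predicates according to binary expansions. ∎

Since EXPSPACE is closed under complement, Lemmas 5.4 and 5.5 give:

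**Theorem 5.6.** Flat and general containment are EXPSPACE-hard for $\{\mathsf E\}$.

### 5.2 Intermediate predicates

The same lemmas give 2EXPSPACE-hardness for $\{\mathsf A,\mathsf E,\mathsf I\}$. Arity and equations are redundant in this fragment [1]. We only have to see that they can be removed in polynomial time.

**Theorem 5.7.** Flat and general containment are 2EXPSPACE-hard for $\{\mathsf I\}$.

*Proof.* In each rule, first collect the variables of the body predicates in a new predicate $T(\vec x)$. By safety, the equations can then be processed in an order in which one side of each has only collected variables. For $e=e'$, with $e$ such a side, add
$$T'(\vec x,e)\leftarrow T(\vec x),\qquad T''(\vec x,\vec y)\leftarrow T'(\vec x,e'),$$
where $\vec y$ are the new variables of $e'$. Continue with $T''$, and derive the original head from the last of these predicates. This removes the equations.

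Next, fix atomic values $a\ne b$, and replace each argument list $(e_1,\dots,e_m)$ with $m\ge2$ by
$$e_1\,a\,e_2\,a\cdots a\,e_m\cdot e_1\,b\,e_2\,b\cdots b\,e_m .$$
This is an $m$-ary version of the pairing in [1]. It is injective, because the two halves have equal length and differ exactly at the separators. Both transformations take polynomial time. ∎

### 5.3 Atomic variables

**Proposition 5.8.** Flat containment is $\Pi_2^p$-hard for the empty fragment.

*Proof.* Take a sentence $\forall X_1\cdots X_m\,\exists X_{m+1}\cdots X_{m'}\,\varphi$, with $\varphi$ in 3-CNF. Each program has one rule, with head $S$. For $i\le m$, the body of $\mathbf P_1$ contains
$$R_i(0\cdot b\cdot a\cdot x_i\cdot a)\qquad\text{and}\qquad R_i(1\cdot x_i\cdot a\cdot a),$$
and the body of $\mathbf P_2$ contains $R_i(@X_i\cdot @y_i\cdot z_i\cdot a\cdot a)$. For each clause $c$ on variables $X_i,X_j,X_l$, the body of $\mathbf P_1$ lists the satisfying assignments of $c$ as paths of length three in a relation $T_c$. The body of $\mathbf P_2$ contains $T_c(@X_i\cdot @X_j\cdot @X_l)$.

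If $x_i$ is empty, then $\mathbf P_2$ can take $@X_i=0$. Otherwise it can take $@X_i=1$. So a true sentence gives containment. When $x_i$ is $\epsilon$ or $b$, the respective choice is the only possible one. So a false sentence gives a counterexample. ∎

### 5.4 Negation and recursion

Each of these features causes undecidability on its own.

**Proposition 5.9.** Flat and general containment are undecidable for $\{\mathsf N\}$ and for $\{\mathsf R\}$.

*Proof.* For negation, describe a deterministic Turing machine that never repeats a configuration by an initial word $w_0$ and rewriting rules $l\to r$. Let $\mathbf P_1$ be $S\leftarrow R(w_0)$. Let $\mathbf P_2$ have the rules
$$S\leftarrow R(u\cdot l\cdot v),\ \neg R(u\cdot r\cdot v).$$
A counterexample is a finite set that contains $w_0$ and is closed under rewriting. One exists exactly when the machine halts.

For recursion, take a machine with a one-way tape, initially blank, that starts in state $q_0$. Assume that it enters state $q_f$ exactly when it halts, and does so on the first cell. Describe its moves by length-preserving rules $l\to r$. With $\square$ the blank and $\dashv$ a new symbol, let $\mathbf P_2$ be
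$$\begin{aligned}
S(q_0\cdot{\dashv}\cdot x)&\leftarrow R(x),\\
S(u\cdot\square\cdot{\dashv}\cdot v)&\leftarrow S(u\cdot{\dashv}\cdot @y\cdot v),\\
S(u\cdot r\cdot v)&\leftarrow S(u\cdot l\cdot v).
\end{aligned}$$
The recursive rules preserve length, so the program terminates. In every derived path, the part before the first $\dashv$ is a reachable configuration. Every reachable configuration appears on a sufficiently long flat input.

Let $\mathbf P_1$ be $\mathbf P_2$ together with $S(\epsilon)\leftarrow S(q_f\cdot v)$. Containment fails exactly when the machine halts. ∎

## 6 Putting it all together

Sections 4 and 5 combine into our main result.

**Theorem 6.1.** Flat containment for a fragment $F$ is:

1. undecidable, if $\mathsf N\in F$ or $\mathsf R\in F$;
2. otherwise 2EXPSPACE-complete, if $\mathsf I\in F$;
3. otherwise EXPSPACE-complete, if $\mathsf E\in F$;
4. otherwise $\Pi_2^p$-complete.

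The same classification holds for equivalence on flat instances.

*Proof.* Item 1 is Proposition 5.9. Items 2 and 3 follow from Theorems 4.8, 5.6 and 5.7. Item 4 follows from Propositions 4.9 and 5.8.

Equivalence amounts to two containments. Conversely, in each of our reductions, $\mathbf P_1\sqsubseteq\mathbf P_2$ holds exactly when $\mathbf P_1\cup\mathbf P_2$ is equivalent to $\mathbf P_2$, where intermediate predicates are renamed apart. This union belongs to the same fragment. ∎

The case of equations can also be stated without reference to Datalog. An *existential positive formula* is built from word equations, with constants, using $\wedge$, $\vee$ and $\exists$.

**Theorem 6.2.** Over a countably infinite alphabet, deciding whether one existential positive formula implies another is EXPSPACE-complete.

*Proof.* Each formula is a disjunction of exponentially many existentially quantified systems of linear size. Give each system the output pattern $\dagger x_1\dagger\cdots x_m\dagger$, listing the free variables of both formulas, and allow no markers in any variable. Implication then becomes inclusion. The only properties of left systems used in Section 4.2 are that outputs are nonempty and that the variables of the output pattern contain no markers. So that procedure applies.

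For hardness, take the programs of Theorem 5.6, which have no atomic variables. The first formula is the conjunction of the equations of $\mathbf P_1$. The second is the disjunction of the bodies of $\mathbf P_2$, with their variables renamed apart and quantified existentially. In these bodies, replace each predicate $T(e)$ by the disjunction of the equations $e=e'$, over all predicates $T(e')$ in the body of $\mathbf P_1$. By monotonicity, the implication holds exactly when $\mathbf P_1\sqsubseteq\mathbf P_2$. ∎

## 7 Non-flat instances

Packing plays no role in Theorem 6.1. This changes once inputs may contain packed values, because positive rules can then confine a counterexample to a two-letter alphabet.

**Theorem 7.1.** General containment for a fragment $F$ is undecidable if $F$ contains $\mathsf N$, $\mathsf R$ or $\mathsf P$. Otherwise it is 2EXPSPACE-complete if $\mathsf I\in F$, EXPSPACE-complete if $\mathsf E\in F$ and $\mathsf I\notin F$, and NP-complete in the remaining cases.

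*Proof.* Negation and recursion are covered by Proposition 5.9.

*Packing.* Freydenberger and Reidenbach [17] proved the following problem undecidable: given patterns $\alpha,\beta$ over $\{0,1\}$, with variables ranging over $\{0,1\}^*$, is every value of $\alpha$ a value of $\beta$?

Identify $0$ with $\langle\epsilon\rangle$ and $1$ with $\langle\langle\epsilon\rangle\rangle$. A path is nonempty exactly when it matches $@y\cdot z$ or $\langle y\rangle\cdot z$. Let $e$ range over these two expressions. The values other than $0$ and $1$ are exactly those that match one of
$$@x,\qquad\langle @x\cdot w\rangle,\qquad\langle\langle e\rangle\cdot w\rangle,\qquad\langle\langle\epsilon\rangle\cdot e\rangle .$$
Let $\mathbf P_1$ be $S\leftarrow R(\alpha)$. Let $\mathbf P_2$ consist of $S\leftarrow R(\beta)$ and the six rules $S\leftarrow R(u\cdot f\cdot v)$, with $f$ from the list above. These six rules fire exactly when $R$ holds a path outside $\{0,1\}^*$. So general containment is equivalent to the inclusion of the pattern languages.

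*Equations or intermediate predicates.* The lower bounds are Theorems 5.6 and 5.7. For the upper bounds, unfold both programs into rules of size at most $n$. Let $C'$ consist of their constants and $n$ more atomic values. Instantiate the atomic variables of each rule in all possible ways by elements of $C'$.

We claim that general containment of the programs is equivalent to flat containment of the instantiated rules. These rules have neither packing nor atomic variables, so they are invariant under injective renamings of values that fix $C'$.

Given a counterexample for the programs, permute the atomic values, fixing the constants, so that the firing of $\mathbf P_1$ maps its atomic variables into $C'$. Then rename the packed values to fresh atomic values. The result is a flat counterexample for the instantiated rules.

Conversely, in a flat counterexample for the instantiated rules, rename each $d\notin C'$ to $\langle d\rangle$. By safety, atomic variables can now take values only in $C'$. So we have a counterexample for the programs.

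The instantiated rules have size at most $n$ and are $2^{n^{O(1)}}$ in number. The procedure of Section 4 therefore gives the stated bounds.

*Remaining cases.* Freeze a rule of $\mathbf P_1$ by mapping its atomic variables to distinct fresh atomic values, and its path variables to distinct packed values. Containment requires $\mathbf P_2$ to derive the frozen head from the frozen body. This is also sufficient, because any other valuation of the rule is the image of the frozen one under a morphism that fixes constants and sends atomic values to atomic values. So the problem is in NP. It is NP-hard because it includes containment of classical conjunctive queries on graphs [9], with edges written as $@x\cdot @y$. ∎

## 8 Conclusion

The classification by containment differs from the classification by expressive power in two notable ways. The equally expressive fragments $\{\mathsf E\}$ and $\{\mathsf I\}$ are an exponential apart. Packing, which is redundant for flat queries, makes containment undecidable on arbitrary inputs.

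Several neighboring results put these bounds in context. Vazhenin and Rozenblat [27] proved that the positive theory of the free semigroup on countably many generators is decidable. An implication is not a positive sentence, so their theorem does not cover Theorem 6.2. Over finite alphabets of at least two letters, the corresponding implication problem is undecidable; see [11] for this and related fragments. With length constraints, satisfiability itself has recently been shown undecidable, in one proof by means of a ternary Euclidean algorithm [28]. The logic FC [16] and its extension FC-Datalog [3] give another treatment of word equations as a query language, in which variables range over the factors of one input word.

We end with a question that connects containment to expressiveness. Some programs in $\{\mathsf E\}$ are equivalent on flat instances to a program in the empty fragment, and others are not [1]. By Theorem 6.1, a proposed rewriting can be verified, so a rewriting can be found whenever one exists. Is it decidable whether one exists?
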